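# Density testing and estimation on a manifold in a contaminated sample

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider independent random vectors which lie on a compact $d$-dimensional submanifold of $\mathbb R^p$ and are observed under additive noise. The noise is rotation invariant, ordinary smooth of order $\beta$, and does not shrink with the sample size. We show that the degree of ill-posedness of this problem is not $\beta$ but $\max\{\beta/2,\ \beta-(p-d)/2\}$. We assume a $C^k$ manifold without boundary, a Hölder density bounded away from zero, and regularity conditions on the noise which hold for the multivariate Laplace and Linnik laws. Three minimax rates are determined, including their logarithmic factors: for goodness-of-fit testing on a given manifold with known noise, for estimating the manifold in Hausdorff distance, and for estimating the density in supremum norm. One estimator attains both estimation rates when neither the manifold nor the noise density is known, provided that $\beta$ and the other parameters of the model classes are given.

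*AMS subject classification:* primary 62G07; secondary 62G10; 62G20

*Keywords:* Blind deconvolution; Goodness of fit; Ill-posedness; Manifold estimation; Minimax rates

## 1. Introduction

Suppose that i.i.d. random vectors $Z_1,\dots,Z_n$ in $\mathbb R^p$ with law $P$ are accessible only through

$$X_i=Z_i+\varepsilon_i, \tag{1}$$

where the errors are i.i.d. with density $\psi$ and independent of the $Z_i$. If the characteristic function $\Phi_\psi$ decays like $|t|^{-\beta}$, then $\beta$ is usually regarded as the degree of ill-posedness. For a univariate density of smoothness $s$, the optimal rates are $n^{-s/(2s+2\beta+1)}$ for estimation (Fan [8]) and $n^{-2s/(4s+4\beta+1)}$ for testing (Butucea [4]). Holzmann, Bissantz and Munk [13] carried the test of Bickel and Rosenblatt [3] over to the multivariate model (1). Their main example is a family of rotation invariant errors which contains the multivariate Laplace law.

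These results require a Lebesgue density for $P$. Multivariate data, however, are often modelled as lying on a manifold $M$ of dimension $d<p$. Without noise, a $C^k$ manifold can be recovered at the rate $(\log n/n)^{k/d}$ (Aamari and Levrard [1]), and estimation of the density on $M$ is treated by Berenfeld and Hoffmann [2]. Genovese et al. obtained a polynomial rate for bounded noise perpendicular to $M$ [10], and showed that only logarithmic rates are possible in model (1) with normal errors [11]. Deconvolution has also been applied to geometric inference by Koltchinskii [15] and Caillerie et al. [5]. For unknown noise with independent blocks of coordinates, Gassiat et al. [9] and Capitao-Miniconi et al. [6] recover $P$ and its support at logarithmic rates. As far as we know, the minimax rates on a manifold under ordinary smooth additive noise have not been determined, even for known $\psi$.

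In this paper we determine them for rotation invariant noise satisfying Assumptions A and D below. With $q=p-d$, all three rates are governed by

$$b=\max\{\beta/2,\ \beta-q/2\}. \tag{2}$$

Thus each codimension lowers the degree of ill-posedness by $1/2$, until half of it is gone. The reason is that the distance of $X_i$ from $M$ carries information on the size of $\varepsilon_i$. Moreover, the estimation rates remain attainable when $\psi$ is an unknown member of a nonparametric class of given order $\beta$. No repeated measurements and no sample from the noise are needed.

Section 2 introduces a Bickel–Rosenblatt statistic on $M$ and shows that it is rate optimal. Section 3 contains the main results, on unknown manifolds and unknown noise. Some consequences and limitations are discussed in Section 4.

Several of our tools are classical. The estimator is of minimum distance type (cf. Yatracos [18]), and the lower bounds use the methods of Ingster and Fano (cf. [14,17]). We approximate $M$ by polynomial patches as in [1], and use density ridges as in [12]. The change of rate at $b=1$ resembles the one found by Neumann [16] for change points. The additional ingredients are two-sided bounds for the information available at each distance from $M$, and a commutator argument which eliminates the unknown noise. All proofs are given in an appendix.

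## 2. The Bickel–Rosenblatt test on a manifold

Fix integers $1\le d<p$ and $k\ge2$, and numbers $0<s\le k-1$, $\beta>0$ and $L\ge2$. We write $\Phi_\varphi(t)=\int\varphi(w)e^{it\cdot w}dw$. The relation $a\approx a'$ means that $a/a'$ lies between two positive constants.

**Assumption A.** The density $\psi$ is rotation invariant. For $|t|\ge1$ the function $\Phi_\psi$ is smooth, and
$$\Phi_\psi(t)\ge |t|^{-\beta}/A_0,\qquad |\nabla^j\Phi_\psi(t)|\le A_j|t|^{-\beta-j},\quad j=0,1,\dots$$

Let $\mathcal N$ be the class of these densities for a fixed sequence $(A_j)$.

By *coordinates at* $x\in M$ we mean orthonormal coordinates $(y,v)\in\mathbb R^d\times\mathbb R^q$ with origin $x$ in which the tangent space is $\{v=0\}$.

**Assumption B.** $P=f\,\mathrm{vol}_M$, where $M\subset B(0,L)$ is a compact $d$-dimensional submanifold without boundary. In coordinates at any $x\in M$, the set $M\cap\{|y|<1/L,\ |v|<1/L\}$ is the graph of a function $\gamma_x$ on $\{|y|<1/L\}$ with $\|\gamma_x\|_{C^k}\le L$. Further, $f\ge1/L$ and
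$$\|f\|_{C^s(M)}:=\sup_{x\in M}\|f(\cdot,\gamma_x(\cdot))\|_{C^s}\le L.$$

Here $C^s$ is the Hölder norm, with derivatives measured in operator norm. Let $\mathcal P$ be the class of these laws.

**Assumption C.** The kernel is $K(y,v)=K_1(y)K_2(v)$, with real radial Schwartz functions $K_1,K_2$. The transform $\Phi_{K_1}$ is supported in $\{|t|\le1\}$ and equals $1$ near the origin. The transform $\Phi_{K_2}$ is supported in $\{1\le|t|\le2\}$, and $K_2(v)=1+O(|v|^k)$.

The last condition prescribes finitely many linearly independent radial moments of $\Phi_{K_2}$, so such kernels exist. Although $K$ contains no low frequencies, it acts along $M$ like the flat top kernel $K_1$.

The next condition is used only for lower bounds.

**Assumption D.** $\psi$ is positive and smooth off the origin, $\psi(w)\ge c\max(1,|w|^{\beta-p})$ for $0<|w|\le1$ and some $c>0$, and $|\nabla^j\psi(w)|\le C_j\psi(w)$ for $|w|\ge1$ and all $j$.

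**Example 1.** The class considered in [13],
$$\Phi_\psi(t)=(1+\sigma|t|^\alpha)^{-\beta/\alpha},\qquad \sigma>0,\quad 0<\alpha\le2,\quad \beta>0, \tag{3}$$
satisfies Assumptions A and D in every dimension (see the appendix). The multivariate Laplace law is the case $\alpha=\beta=2$.

We wish to test $f=f_0$, where $P_0=f_0\,\mathrm{vol}_M\in\mathcal P$ and $\psi$ are given. Let $K_x$ be $K$ with its axes aligned with the tangent and normal spaces at $x$. For $h\le1/2$ put
$$\xi_x(w)=\frac1{(2\pi)^ph^d}\int e^{-it\cdot(w-x)/h}\,\frac{\Phi_{K_x}(t)}{\Phi_\psi(t/h)}\,dt-\frac1{h^d}\int K_x\Big(\frac{z-x}h\Big)P_0(dz),$$
and define
$$T_n=\frac1{n(n-1)}\sum_{i\ne j}\int_M\xi_x(X_i)\,\xi_x(X_j)\,\mathrm{vol}_M(dx).$$
This is a statistic of the type studied in [13], with the diagonal removed and the integral taken over $M$ only.

Let $\mathcal F(\rho)$ consist of the probability densities $f$ on $M$ with $\|f-f_0\|_{C^s(M)}\le L$ and $\|f-f_0\|_{L_2(M)}\ge\rho$. Throughout,
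$$N=n\quad\text{if }\beta\ne q,\qquad N=n/\log n\quad\text{if }\beta=q.$$

**Theorem 1.** *Suppose that Assumptions A and C hold and that $P_0\in\mathcal P$. Let $0<\alpha_0<1$, and put*
$$\rho_n=N^{-2s/(4s+4b+d)},\qquad h=\rho_n^{1/s}.$$

(i) *There are $C_1,C_2$ such that, for large $n$, the test which rejects if $T_n>C_1\rho_n^2$ has level $\alpha_0$ and power at least $1-\alpha_0$ on $\mathcal F(C_2\rho_n)$.*

(ii) *If Assumption D also holds, there is $c>0$ such that, for large $n$ and every test, the type I error plus the maximal type II error over $\mathcal F(c\rho_n)$ is at least $1-\alpha_0$.*

## 3. Unknown manifold and unknown noise

We now assume only that $(P,\psi)\in\mathcal P\times\mathcal N$.

### 3.1. The estimator

For $0<r\le1$ set
$$m(r)=\begin{cases}r^{\min(\beta,q)},&\beta\ne q,\\ r^q\log(e/r),&\beta=q,\end{cases}\qquad I(r)=\frac{r^{2\beta}}{m(r)}.$$
Apart from the logarithm, $I(r)=r^{2b}$. The number $nI(r)$ will act as the effective sample size at resolution $r$. A *scale* is one of the numbers $1,1/2,1/4,\dots$, and sums over $r$ always run over scales.

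Fix a radial function $\eta$ such that $\Phi_\eta$ is smooth, nonnegative, equal to $1$ on $\{1\le|t|\le3\}$ and supported in $\{1/2\le|t|\le4\}$. We use two families of functions of $w\in\mathbb R^p$, neither of which involves $\psi$. The first is
$$\zeta(w)=\eta\big((x-w)/r\big), \tag{4}$$
for $|x|\le2L$ and scales $r\in[n^{-k},1/2]$. The second averages normal derivatives along a polynomial patch:
$$\zeta(w)=\sum_{r_1\le r\le r_2}\frac{I(r)}{r^{\beta+d+1}}\int_{|y|\le\ell}a(y)\cdot(\nabla\eta)\Big(\frac{z(y)-w}r\Big)\,dy. \tag{5}$$
Here $n^{-k}\le r_1\le r_2\le\ell\le1/2$ are scales, and
$$z(y)=(y,\Gamma(y)),\qquad a(y)=\big(-\nabla(a\cdot\Gamma)(y),\,a\big)$$
in arbitrary orthonormal coordinates with origin in $B(0,L)$. The vector $a\in\mathbb R^q$ has length one, and $\Gamma:\mathbb R^d\to\mathbb R^q$ is a polynomial of degree less than $k$ with coefficients bounded by $L$.

For given scales, both families are indexed by bounded subsets of a fixed Euclidean space. They are Lipschitz in the index for the supremum norm, with a constant polynomial in $n$. Hence their union contains a $1/n$-net $\mathcal Z_n$ of polynomial size. Put
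$$t_n(\zeta)=B\Big(\sup_{\mathcal P\times\mathcal N}\big(E\zeta^2(X_1)\big)^{1/2}\sqrt{\frac{\log n}n}+\|\zeta\|_\infty\frac{\log n}n+\frac1n\Big)$$
with a large constant $B$. Let $(\hat P,\hat\psi)\in\mathcal P\times\mathcal N$ satisfy
$$\Big|\frac1n\sum_{i=1}^n\zeta(X_i)-\int\zeta\,d(\hat P*\hat\psi)\Big|<2t_n(\zeta),\qquad\zeta\in\mathcal Z_n. \tag{6}$$
To make the choice measurable, fix a sequence of pairs whose vectors of expectations are dense among those of the model. Take its first member satisfying (6), or its first member if there is none.

Let $\hat M$ be the support of $\hat P$. For $x\in\mathbb R^p$, let $\hat f(x)$ be the density of $\hat P$ at a point of $\hat M$ nearest to $x$.

### 3.2. Rates of convergence

Let $d_H$ denote the Hausdorff distance. Define $h_n=(\log n/N)^{1/(2s+2b+d)}$ and
$$\delta_n=\begin{cases}(\log n/N)^{k/(2bk+d)},&b<1,\\ N^{-k/(2k+d)},&b=1,\\ (\log n/N)^{k/(2k+2b-2+d)},&b>1.\end{cases}$$

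**Theorem 2.** *There is $C$ such that, for large $n$ and uniformly in $(P,\psi)\in\mathcal P\times\mathcal N$,*
$$E\,d_H(\hat M,M)\le C\delta_n,\qquad E\sup_{x\in M}|\hat f(x)-f(x)|\le Ch_n^s.$$

Neither rate can be improved, even if the noise is known.

**Theorem 3.** *Let $\psi$ be a known density satisfying Assumptions A and D, and let $L\ge L_0(p,d,k,s)$. There is $c>0$ such that, for large $n$, all estimators $\check M$ and $\check f$ satisfy*
$$\sup_{P\in\mathcal P}E\,d_H(\check M,M)\ge c\delta_n,\qquad \sup_{P\in\mathcal P}E\sup_{x\in M}|\check f(x)-f(x)|\ge ch_n^s.$$

## 4. Consequences and further remarks

### 4.1. Multivariate Laplace noise

Table 1 lists the rates for $\beta=2$. In codimension three or more, the Hausdorff rate carries no logarithm. All scales between $\delta_n$ and $\delta_n^{1/k}$ are then equally informative, and their number offsets the usual price of a uniform loss.

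Table 1. Minimax rates under multivariate Laplace noise

| Codimension | $b$ | Testing | Density | Manifold |
|---|---|---|---|---|
| $1$ | $3/2$ | $n^{-2s/(4s+6+d)}$ | $(\log n/n)^{s/(2s+3+d)}$ | $(\log n/n)^{k/(2k+1+d)}$ |
| $2$ | $1$ | $(\log n/n)^{2s/(4s+4+d)}$ | $(\log^2n/n)^{s/(2s+2+d)}$ | $(\log n/n)^{k/(2k+d)}$ |
| $\ge3$ | $1$ | $n^{-2s/(4s+4+d)}$ | $(\log n/n)^{s/(2s+2+d)}$ | $n^{-k/(2k+d)}$ |

### 4.2. Coordinates which contain only noise

Suppose that $M$ lies in a known subspace of dimension $d+q'$, where $1\le q'<\min(\beta,q)$. Projecting the data onto this subspace leaves $Z_i$ unchanged and preserves the class (3), with the same $\beta$. Yet it increases $b$, so by Theorem 1 every test based on the projected data loses a power of $n$. For example, a planar circle in $\mathbb R^4$ under Laplace noise has $b=1$ before projection and $b=3/2$ after it.

For $\beta<q$ and the class (3), $nI(r)=nr^\beta$ is the order of the expected number of observations with $|\varepsilon_i|\le r$. That known individual error levels can be exploited is familiar from heteroscedastic deconvolution (Delaigle and Meister [7]). Here they are not observed.

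### 4.3. Limitations

The constants depend on $p$. The estimator uses $\beta,d,k,s,L$ and $(A_j)$, and we make no claim about its computational cost. Theorem 1 requires known noise and concerns alternatives on the same manifold as the null.

## Appendix

Constants $c,C$ may change from line to line and depend only on the fixed parameters and kernels. Put $s_0=\min(s,1)$, $J=4(p+k)$ and $R=L+2$. Let $G=P*\psi$, with density $g$. For a closed set $\Sigma$ let $\Delta_\Sigma(w)=\min\{\operatorname{dist}(w,\Sigma),1\}$. We write $\mu\varphi$ for $\int\varphi\,d\mu$.

Assumption B gives
$$P(B(w,r))\le Cr^d\quad(w\in\mathbb R^p,\ r>0),\qquad P(B(x,r))\ge cr^d\quad(x\in M,\ r\le1). \tag{7}$$
Hence $M\cap B(w,\ell)$ can be covered by $C\max(1,\ell/\rho)^d$ balls of radius $\rho\le1$. We shall also use that $m$ is nondecreasing, that $m(r)r^{-q}$ is nonincreasing, and that $I(r)\le r^\beta$.

Let $\chi$ be smooth, equal to $1$ for $|t|\le1$ and to $0$ for $|t|\ge2$. Decompose $\psi=\sum_r\psi_r$ in $L_1$, where $\Phi_{\psi_1}=\chi\Phi_\psi$ and $\Phi_{\psi_r}(t)=(\chi(rt)-\chi(2rt))\Phi_\psi(t)$ for $r\le1/2$. Assumption A and integration by parts give
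$$|\nabla^j\psi_r(w)|\le C_jr^{\beta-p-j}(1+|w|/r)^{-2J},\qquad r\le1/2. \tag{8}$$
The function $\psi_1$ and all its derivatives are bounded. This suffices whenever (8) is used below, because $\Delta_\Sigma\le1$.

**Lemma A.1.** *Let $P\in\mathcal P$ and $\psi\in\mathcal N$.*

(i) *If $\nu$ is carried by a closed set $\Sigma\subset B(0,L)$ and $|\nu|$ satisfies the upper bound in (7), then*
$$|\nu*\psi_r|\le Cr^{\beta-q}(1+\Delta_\Sigma/r)^{-J},\qquad |\nu|*\psi\le Cm(\Delta_\Sigma)\Delta_\Sigma^{-q}.$$

(ii) *For all $w$ and $r\le1$, both $G(B(w,r))$ and $E(1+|X_1-w|/r)^{-J}$ are at most $Cr^dm(r)$.*

(iii) *Under Assumption D, $g(w)\ge cm(\rho)\rho^{-q}$ whenever $|w|\le R$ and $\Delta_M(w)\le\rho\le1$. For $|w|>R$ and $|z|\le L+1$ we have $g(w)\approx\psi(w)$ and $|\nabla^j\psi(w-z)|\le C_j\psi(w)$.*

**Proof.** Summing over dyadic annuli shows that
$$\int(1+|w-z|/r)^{-2J}|\nu|(dz)\le Cr^d(1+\Delta_\Sigma(w)/r)^{-J}. \tag{9}$$
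With (8) this gives the first bound in (i). Summation over $r$ gives the second.

For $\rho\le r$, the set $\{\Delta_M\le\rho\}\cap B(w,r)$ has volume at most $Cr^d\rho^q$. So (i) yields
$$G(B(w,r))\le Cr^d\sum_{\rho\le 2r}m(\rho)\le Cr^dm(r).$$
The other bound in (ii) follows by summing over annuli, since $G(B(w,\rho))\le C(\rho/r)^pr^dm(r)$ for all $\rho\ge r$.

Under Assumption D, $\psi$ is bounded below on bounded sets, so $g\ge c$ on $B(0,R)$. This settles the cases $\beta>q$ and $\rho=1$. If $\beta\le q$, then $\psi(w)\ge c\sum_rr^{\beta-p}1\{|w|\le2r\}$. By (7), $g(w)\ge c\sum_{r\ge\rho}r^{\beta-q}\ge cm(\rho)\rho^{-q}$. The last assertions hold because $\nabla\log\psi$ is bounded outside the unit ball. □

**Lemma A.2.** *Let $\mu$ be a measure, let $0<\Delta\le1$ hold $\mu$-a.e., and let $c_0>0$. Suppose that for all scales $r,\rho$,*
$$\int_{\rho/2<\Delta\le\rho}\zeta_r^2\,d\mu\le a_r\min(r/\rho,\rho/r)^{c_0}.$$
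*Then $\int(\sum_r|\zeta_r|)^2d\mu\le C(c_0)\sum_ra_r$.*

**Proof.** Apply Minkowski's inequality on each shell, and then Young's inequality for the convolution of an $\ell_2$ sequence with a geometric one. □

For $\varphi$ with $\Phi_\varphi$ supported in $\{|t|\le4\}$, put $\|\varphi\|_{(j)}=\|\Phi_\varphi\|_{C^j}$. Then $|\varphi(w)|+|\nabla\varphi(w)|\le C\|\varphi\|_{(J)}(1+|w|)^{-J}$. Define the magnified measure
$$P_{x,r}\varphi=r^{-d}\int\varphi\big((z-x)/r\big)P(dz).$$
Objects belonging to a second law $\tilde P\in\mathcal P$ carry a tilde.

**Lemma A.3.** *Let $x\in M$, $r\le1$ and $\delta=d_H(M,\tilde M)$. Use coordinates at $x$, and write $\gamma=\gamma_x$.*

(i) *We have $|P_{x,r}\varphi-f(x)\int\varphi(y,0)\,dy|\le Cr^{s_0}\|\varphi\|_{(J)}$. If $\varphi(\cdot,0)=0$, then $|P_{x,r}\varphi|\le Cr\|\varphi\|_{(J)}$.*

(ii) *There are $\delta_0,r_0>0$ such that, for $\delta\le\delta_0$, the set $\tilde M\cap\{|y|<r_0,|v|<r_0\}$ is the graph of a function $\tilde\gamma$ on $\{|y|<r_0\}$, with*
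$$\|\tilde\gamma\|_{C^k}+\|\tilde f(\cdot,\tilde\gamma(\cdot))\|_{C^s}\le C,\qquad|\tilde\gamma-\gamma|\le2\delta,\qquad|\nabla(\tilde\gamma-\gamma)|\le C\delta^{1-1/k}.$$

(iii) *We have $P_{x,r}K_x=f(x)+O(r^s)$. If $\delta\le\min(r,\delta_0)$, then*
$$\tilde P_{x,r}K_x=\tilde f(0,\tilde\gamma(0))+O(r^s+\delta/r+\delta^{1-1/k}).$$

**Proof.** (i) Let $D_\gamma=\det(\mathrm{Id}+\nabla\gamma^{T}\nabla\gamma)^{1/2}$. By (7), the part of $M$ outside the chart contributes $O(r^{J-d}\|\varphi\|_{(J)})$. The rest equals
$$\int_{|y|<1/(Lr)}\varphi\big(y,\gamma(ry)/r\big)\,f\big(ry,\gamma(ry)\big)D_\gamma(ry)\,dy. \tag{10}$$
Here $|\gamma(ry)|/r\le Lr|y|^2$, and the product of the last two factors is $f(x)+O(|ry|^{s_0})$. Both claims follow.

(ii) We may assume $\delta>0$. Choose $\tilde x\in\tilde M$ within $\delta$ of $x$, and a unit tangent vector $u$ at $\tilde x$. The point $\tilde x+\sqrt\delta\,u$ is within $C\delta$ of $\tilde M$, hence of $M$, and hence of the tangent plane at $x$. So the two tangent spaces make an angle $O(\sqrt\delta)$.

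Compose the chart of $\tilde M$ at $\tilde x$ with the projection onto $\{v=0\}$. The derivative of this map at $y$ is within $C(\sqrt\delta+|y|)$ of an isometry. The inverse function theorem gives $\tilde\gamma$ and the norm bounds. Each point $(y,\tilde\gamma(y))$ is within $\delta$ of the graph of $\gamma$, whose slope is at most one, so $|\tilde\gamma-\gamma|\le2\delta$. Interpolation between $C^0$ and $C^k$ gives the gradient bound.

(iii) Use (10) for $\tilde\gamma$, over $|y|<r_0/r$. Since $|\tilde\gamma(ry)|/r\le2\delta/r+Lr|y|^2$, replacing $K_2$ by $1$ costs $O(\delta/r+r^k)$. The function $\tilde f(\cdot,\tilde\gamma)D_{\tilde\gamma}$ is bounded in $C^s$, because $s\le k-1$. The kernel $K_1$ has integral one and all its higher moments vanish. Taylor's formula and $D_{\tilde\gamma}(0)=1+O(\delta^{1-1/k})$ give the second claim. The first is the case $\tilde P=P$. Of $f$ it uses only the bound on $\|f\|_{C^s(M)}$. □

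The next lemma underlies all the lower bounds. Fix an integer $j_0>\beta+p$.

**Lemma A.4.** *Let Assumptions A and D hold, let $P,\tilde P\in\mathcal P$, and let $\delta\le\ell$ be scales. Let $\nu$ be a signed measure with $|\nu|\le C(P+\tilde P)$, carried by a closed set $\Sigma\subset(M\cup\tilde M)\cap B(z_0,\ell)$, where $|z_0|\le L$. Suppose that for smooth $\varphi$,*
$$|\nu\varphi|\le C\delta\ell^{d+j_0}\sup_{B(z_0,\ell)}|\nabla^{j_0+1}\varphi|, \tag{11}$$
*and, in case $\delta<\ell$, also*
$$|\nu\varphi|\le C\delta\int_\Sigma\sup_{B(z,\delta)}|\nabla\varphi|\,P(dz). \tag{12}$$
*Put $\omega(\rho)=1+(\delta/\rho)^{\min(b,1/2)}+(\rho/\ell)^{p+1}$. Then*
$$\int\frac{(\nu*\psi)^2}{g+\tilde g}\,\omega(\Delta_\Sigma)\le C\ell^d\delta^2\sum_{\delta\le r\le\ell}\frac{I(r)}{r^2}.$$

**Proof.** Write $\Delta=\Delta_\Sigma$ and $e_r=\min(1,\delta/r)\min(1,\ell/r)^{j_0}$. Then
$$|\nu*\psi_r|\le Ce_rr^{\beta-q}(1+\Delta/r)^{-J}.$$
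For $r\le\delta$ this is Lemma A.1(i). For $\delta<r\le\ell$ it follows from (8), (9) and (12), and for $r>\ell$ from (8) and (11).

The shell $\{\rho/2<\Delta\le\rho\}\cap B(0,R)$ has volume at most $C\max(\ell,\rho)^d\rho^q$, and on it $g+\tilde g\ge cm(\rho)\rho^{-q}$. So the integral of $(\nu*\psi_r)^2\omega(\Delta)/(g+\tilde g)$ over this shell is at most
$$Ce_r^2r^{2\beta-2q}(1+\rho/r)^{-2J}\max(\ell,\rho)^d\frac{\rho^{2q}\omega(\rho)}{m(\rho)}\le Ca_r\min(r/\rho,\rho/r)^{1/2},$$
where $a_r=e_r^2I(r)\max(\ell,r)^d\omega(r)$. For $\rho\le r$ we used $q\ge1$ and the monotonicity of $m(\rho)\rho^{-q}$. For $\rho>r$ we used the size of $J$.

By Lemma A.2, the integral over $B(0,R)$ is at most $C\sum_ra_r$. Outside this ball, (11) and Lemma A.1(iii) give $|\nu*\psi|\le Ce_1\psi$, so the remaining integral is at most $Ca_1$.

Finally, $I(r)\le(r/\delta)^{2b}I(\delta)$ for $r\le\delta$, and $I(r)\le(r/\ell)^{2\beta}I(\ell)$ for $r\ge\ell$. By the choice of $j_0$, the sums of $a_r$ over $r<\delta$ and over $r>\ell$ are therefore $O(a_\delta)$ and $O(a_\ell)$. □

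**Proof of Theorem 1.** Note that $nI(h)h^{2s+d/2}\approx1$.

(i) Regard $x\mapsto\xi_x(X_1)$ as a random element of $L_2(M)$, with mean $\mu$ and covariance operator $S$. Then $\mu(x)=(P-P_0)_{x,h}K_x$. This vanishes under the null, and equals $(f-f_0)(x)+O(h^s)$ by Lemma A.3(iii).

By Assumption A, the first term of $\xi_x(w)$ is bounded by $Ch^{-d-\beta}(1+|w-x|/h)^{-J}$. The last factor has integral $O(h^d)$ over $x\in M$. Since $P\le CP_0$, Lemma A.1(ii) shows that its integral against $G(dw)$ is $O(h^dm(h))$. Schur's test and direct integration give
$$\|S\|\le C/I(h),\qquad \operatorname{tr}S\le Ch^{-d}/I(h).$$
Thus $ET_n=\|\mu\|^2$ and
$$\operatorname{Var}T_n=\frac4n\langle S\mu,\mu\rangle+\frac{2\operatorname{tr}S^2}{n(n-1)}\le C\big(\rho_n^2\|\mu\|^2+\rho_n^4\big).$$
Chebyshev's inequality proves (i).

(ii) Round $h$ to a scale. Choose $H\approx h^{-d}$ disjoint balls of radius $h$ centred on $M$. Let $D$ be the dimension of the space of polynomials on $\mathbb R^p$ of degree at most $j_0$. In each ball place $D+1$ disjoint smooth bumps of height one and radius $ch$, centred on $M$. By linear algebra, some combination $u_i$ of the bumps in the $i$th ball, with largest absolute coefficient one, makes $\nu_i=u_i\,\mathrm{vol}_M$ annihilate these polynomials. Then $\int_Mu_i=0$ and $\|u_i\|^2_{L_2(M)}\approx h^d$. Taylor's formula gives (11) with $\delta=\ell=h$.

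Let $\omega_i$ be the weight of Lemma A.4 for $\nu_i$, and let $g_0$ be the density of $P_0*\psi$. The lemma gives
$$\int(\nu_i*\psi)^2\omega_i/g_0\le Ch^dI(h). \tag{13}$$
Because the balls are disjoint, $\sum_i1/\omega_i\le C$. By the Cauchy–Schwarz inequality, the matrix $W_{ij}=\int(\nu_i*\psi)(\nu_j*\psi)/g_0$ therefore has operator norm at most $Ch^dI(h)$.

For small fixed $\lambda>0$ and all signs $\sigma_i$, the function $f_0+\lambda h^s\sum_i\sigma_iu_i$ belongs to $\mathcal F(c\lambda\rho_n)$. Draw the signs uniformly, and put $t=n\lambda^2h^{2s}$. Then $t^2\operatorname{tr}W^2\le C\lambda^4$. With an independent copy $\sigma'$ of $\sigma$, the second moment of the mixture likelihood ratio under the null is
$$E(1+t\sigma^TW\sigma'/n)^n\le Ee^{t\sigma^TW\sigma'}\le\det(\mathrm{Id}-t^2W^2)^{-1/2}\le e^{C\lambda^4}.$$
The middle inequality follows on replacing the signs by standard normal variables. For small $\lambda$, the total variation distance between the mixture and the null is thus at most $\alpha_0$. □

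For the remaining proofs put
$$\Lambda(\delta)=\delta^{2+d/k}\sum_{\delta\le r\le\delta^{1/k}}\frac{I(r)}{r^2}\approx\begin{cases}\delta^{d/k}I(\delta),&b<1,\\ \delta^{d/k}I(\delta)\log(1/\delta),&b=1,\\ \delta^{2+(d-2)/k}I(\delta^{1/k}),&b>1,\end{cases} \tag{14}$$
for small $\delta$. Each expression is a power of $\delta$ with exponent greater than $d/k$, times a logarithmic factor. Moreover, $\Lambda(\delta_n)\approx\log n/n$. In particular, $\Lambda(\delta)\le C\log n/n$ implies $\delta\le C'\delta_n$.

**Proof of Theorem 2.**

*Step 1. Reduction to a deterministic problem.* Take $B$ large. By Bernstein's inequality, with probability at least $1-n^{-k}$ every empirical mean in (6) is within $t_n(\zeta)$ of $G\zeta$. Both losses are bounded and both rates exceed $n^{-k}$, so we may work on this event.

Write $(\tilde P,\tilde\psi)=(\hat P,\hat\psi)$ and $\delta=d_H(M,\tilde M)$. For all functions (4) and (5),
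$$|G\zeta-\tilde G\zeta|\le Ct_n(\zeta). \tag{15}$$
Only (15) will be used, and it is symmetric in the two pairs.

Let $U_r(x)=\int\eta((x-w)/r)\,G(dw)$. Lemma A.1(ii), (15) and $I(r)\le r^\beta$ give, for $|x|\le2L$ and the scales in (4),
$$|U_r(x)-\tilde U_r(x)|\le Cr^{\beta+d}\tau_r,\qquad \tau_r=\Big(\frac{\log n}{nr^dI(r)}\Big)^{1/2}+\frac{\log n}{nr^dI(r)}. \tag{16}$$
We also have
$$U_r(x+rw)=r^{\beta+d}P_{x,r}\Psi(w-\cdot),\qquad \Phi_\Psi(t)=r^{-\beta}\Phi_\psi(t/r)\Phi_\eta(t). \tag{17}$$
The function $\Psi$ is radial, its Schwartz seminorms are bounded uniformly in $r$ and $\psi$, and $\Phi_\Psi\ge c\Phi_\eta$. In particular, $|U_r|\le Cr^{\beta+d}$ everywhere. We shall repeatedly use
$$\int\varphi(y,0)\,dy=(2\pi)^{-q}\int_{\mathbb R^q}\Phi_\varphi(0,t)\,dt. \tag{18}$$

For $x\in M$ and small $r$, Lemma A.3(i) now shows that $U_r(x)\ge cr^{\beta+d}$. On the other hand, $|\tilde U_r(x)|\le Cr^{\beta+d}(1+\Delta_{\tilde M}(x)/r)^{-J}$ by (9). Apply (16) with an arbitrarily small fixed $r$, and interchange the two pairs. It follows that $\delta\to0$ uniformly as $n\to\infty$.

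*Step 2. A commutator inequality.* Fix $x\in M$, a unit normal $a$ at $x$, and a small scale $r\ge n^{-k}$. Use coordinates at $x$. Define
$$\theta(|t|)=\Phi_\psi(t/r)/\Phi_{\tilde\psi}(t/r),\qquad \kappa=\|\theta'\|_{C^{J+k}[1,3]}.$$
By Assumption A, $\theta$ and each of its derivatives are uniformly bounded on $[1,3]$. Let $\Theta$ be the Fourier multiplier with symbol $\theta(|t|)$. It acts on the Schwartz functions $\varphi$ with $\Phi_\varphi$ supported in $\{1\le|t|\le3\}$.

Given such a $\varphi$, define $\zeta$ by $\Phi_\zeta(t)=r^\beta\Phi_\varphi(t)/\Phi_{\tilde\psi}(t/r)$. By (17), the integrals of $\zeta(w)$ against $U_r(x+rw)$ and $\tilde U_r(x+rw)$ are $r^{\beta+d}P_{x,r}\Theta\varphi$ and $r^{\beta+d}\tilde P_{x,r}\varphi$. Use (16) for $|w|\le L/r$, and the decay of $\zeta$ elsewhere. This gives
$$|P_{x,r}\Theta\varphi-\tilde P_{x,r}\varphi|\le C(\tau_r+r^k)\|\varphi\|_{(J)}. \tag{19}$$

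Let $\Gamma$ be the Taylor polynomial of $\gamma_x$ at $0$ of degree $k-1$, and put
$$F(y,v)=a\cdot\big(v-\Gamma(ry)/r\big)=a\cdot v-rQ(y).$$
The polynomial $Q$ has bounded coefficients, since $\Gamma$ has no constant or linear term. Taylor's formula gives
$$|F(w)|\le Cr^{k-1}|w|^k\ \text{ if }x+rw\in M,\qquad |F(w)|\le C\big(r^{k-1}|w|^k+\delta/r\big)\ \text{ if }x+rw\in\tilde M. \tag{20}$$
Outside the charts these bounds are trivial, because there $|w|\approx1/r$.

Multiplication by a polynomial does not enlarge the support of $\Phi_\varphi$. Moreover,
$$\Theta(F\varphi)=F\Theta\varphi+\Theta_a\varphi-r\big(\Theta(Q\varphi)-Q\Theta\varphi\big),$$
where $\Theta_a$ has symbol $i\theta'(|t|)\,a\cdot t/|t|$. By Leibniz' rule, every term in the transform of the last bracket contains a derivative of $\theta$. So the bracket and $\Theta_a\varphi$ both have $\|\cdot\|_{(J)}$-norm at most $C\kappa\|\varphi\|_{(J+k)}$. Applying (19) to $F\varphi$ and using the first bound in (20), we obtain
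$$|\tilde P_{x,r}(F\varphi)-P_{x,r}\Theta_a\varphi|\le C\big(\tau_r+r^{k-1}+r\kappa\big)\|\varphi\|_{(J+k)}. \tag{21}$$

*Step 3. The ratio $\theta$ is nearly constant.* For $u\in C_c^\infty(1,3)$, take $\Phi_\varphi(t)=-i(a\cdot t)|t|^{-q}u(|t|)$. By (18) and polar coordinates,
$$\int\Theta_a\varphi(y,0)\,dy=c_q\int_1^3\theta'u,\qquad c_q>0.$$
Combine (21), the second bound in (20), Lemma A.3(i) and $f\ge1/L$. This yields
$$\Big|\int_1^3\theta'u\Big|\le C\big(\tau_r+r^{k-1}+\delta/r+r^{s_0}\kappa\big)\|u\|_{C^{J+k}}. \tag{22}$$

Fix an integer $A$ and a kernel in $C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,A-1$. Let $j\le J+k$, $t_0\in[1,3]$ and $0<\varsigma<1$. Average $\theta^{(j+1)}$ with this kernel at bandwidth $\varsigma$, on a side of $t_0$ which stays in $[1,3]$. After $j$ integrations by parts,
$$\theta^{(j+1)}(t_0)=\int_1^3\theta'u+O(\varsigma^A),\qquad \|u\|_{C^{J+k}}\le C\varsigma^{-1-2(J+k)}.$$
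Choose $\varsigma^{1+2(J+k)}=r^{s_0/2}$, and $A$ so large that $\varsigma^A\le r^k$. Insert (22) and take the supremum over $j$ and $t_0$. For small $r$ the term $Cr^{s_0/2}\kappa$ can be absorbed on the left, and
$$\kappa\le Cr^{-s_0/2}\big(\tau_r+r^{k-1}+\delta/r\big). \tag{23}$$

*Step 4. The manifold, for $b>1$.* In this step and the next we may assume $\delta\ge\delta_n$. After interchanging the pairs if necessary, some point of $\tilde M$ has distance $\delta$ from $M$. Write it as $x+\delta a$, where $x\in M$ is a nearest point and $a$ is a unit normal. Then $\tilde\gamma(0)=\delta a$, and Lemma A.3(ii) gives
$$\tilde\gamma(y)-\Gamma(y)=\delta a+O\big(\delta^{1-1/k}|y|+|y|^k\big). \tag{24}$$

Let $r$ be the largest scale not exceeding $\lambda\delta^{1/k}$, where $\lambda$ is a small constant. Apply (21) to $\varphi=K_x$. The function $\Theta_aK_x$ is odd in $v$, so $|P_{x,r}\Theta_aK_x|\le Cr\kappa$ by Lemma A.3(i). By (24),
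$$\tilde P_{x,r}(FK_x)=\frac\delta r\,\tilde P_{x,r}K_x+O\big(\delta^{1-1/k}+r^{k-1}\big).$$
For large $n$, Lemma A.3(iii) gives $\tilde P_{x,r}K_x\ge1/(2L)$. Together with (23), we find
$$\delta/r\le C\big(\tau_r+r^{k-1}+\delta^{1-1/k}+r^{1/2}\delta/r\big).$$
For large $n$, each of the last three terms is at most $\lambda\delta/r$. If $\lambda$ is small they can be absorbed, so $\delta/r\le C\tau_r$. As $\delta/r\le1$, this implies $\delta^2r^{d-2}I(r)\le C\log n/n$. For $b>1$ the left side is of order $\Lambda(\delta)$, and hence $\delta\le C\delta_n$.

*Step 5. The manifold, for $b\le1$.* For $z\in M$, let $\Pi$ and $\Pi^\perp$ be the projections onto the tangent and normal spaces at $z$. Put $V(w)=P_{z,r}\Psi(w-\cdot)$. Its derivatives of order at most three are bounded.

Normal derivatives of the radial function $\Psi$ vanish on the tangent space. So $\Pi^\perp\nabla V(0)=O(r)$ by Lemma A.3(i). The same lemma and (18) give $\nabla^2V(0)=-c_rf(z)\Pi^\perp+O(r^{s_0})$, with $c_r\approx1$. By (17) and Taylor's formula, for $u\in\mathbb R^p$ and $|a'|\le2$,
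$$r^{2-\beta-d}\,a'\cdot\nabla U_r(z+u)=-c_rf(z)\,a'\cdot\Pi^\perp u+O\big(r^2+r|\Pi a'|+r^{s_0}|u|+|u|^2/r\big). \tag{25}$$
The same expansion holds for $\tilde U_r$ at points of $\tilde M$.

Take $x,a,\Gamma$ as in Step 4, and let $\ell$ be the largest scale not exceeding $\lambda\delta^{1/k}$. Form $\zeta$ as in (5), summing over the scales in $[\delta/\lambda,\lambda\delta^{1/2}]$. For $|y|\le\ell$, apply (25) at $z(y)$ with $a'=a(y)$, once from each manifold:

- From the base point $(y,\gamma_x(y))\in M$, the displacement is $u=O(\lambda\delta)$.
- From the base point $(y,\tilde\gamma(y))\in\tilde M$, it is $u=-\delta a+O(\lambda\delta)$, by (24).

The vector $a(y)$ is normal to the graph of $\Gamma$. So in both cases its tangential component is $O(\delta^{1-1/k})$, by Lemma A.3(ii). For large $n$, all remainders in (25) are then $O(\lambda\delta)$. If $\lambda$ is small, it follows that
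$$r^{2-\beta-d}\,a(y)\cdot\nabla(\tilde U_r-U_r)(z(y))\ge c\delta.$$
Multiplying by $I(r)/r^2$, integrating and summing, we obtain
$$\tilde G\zeta-G\zeta\ge c\delta S,\qquad S=\ell^d\sum_{\delta/\lambda\le r\le\lambda\delta^{1/2}}\frac{I(r)}{r^2}. \tag{26}$$

Let $\Delta$ be the truncated distance to the patch $\{z(y):|y|\le\ell\}$. The $r$th term $\zeta_r$ of (5) satisfies
$$|\zeta_r|\le CI(r)r^{-\beta-1}(1+\Delta/r)^{-J}.$$
Since $I(r)\le r^\beta$, we get $\|\zeta\|_\infty\le C/\delta$. By Lemma A.1(ii), every law in the model gives mass at most $C\max(\ell,\rho)^dm(\rho)$ to $\{\Delta\le\rho\}$. The integral of $\zeta_r^2$ over the shell $\{\rho/2<\Delta\le\rho\}$ is therefore at most
$$C\,\frac{\ell^dI(r)}{r^2}\cdot\frac{m(\rho)}{m(r)}\max(1,\rho/\ell)^d(1+\rho/r)^{-2J}.$$
As $r\le\ell$, Lemma A.2 applies with $c_0=\min(\beta,1)/2$. It gives $E\zeta^2(X_1)\le CS$.

Comparing (15) with (26),
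$$\delta S\le C\Big(\sqrt{\frac{S\log n}n}+\frac{\log n}{n\delta}\Big),$$
so that $\delta^2S\le C\log n/n$. For $b\le1$ we have $\delta^2S\approx\Lambda(\delta)$. Again $\delta\le C\delta_n$.

*Step 6. The density.* Let $r\approx h_n$ be a scale, so that $\tau_r\approx r^s$. Since $s\le k-1$, a comparison of exponents gives
$$\delta_n\le Cr^{s+1},\qquad \delta_n^{1-1/k}\le Cr^s.$$
By Steps 4 and 5 and (23), $r^{s_0}\kappa\le Cr^s$.

Put $c_*=\int\Theta K_x(y,0)\,dy$. This number is bounded, and by rotation invariance it does not depend on $x\in M$. Write $\Theta K_x=\theta(1)K_x+\varphi$, where $\|\varphi\|_{(J)}\le C\kappa$. Apply Lemma A.3(iii) to the first term and Lemma A.3(i) to the second. Then
$$P_{x,r}\Theta K_x=c_*f(x)+O(r^s).$$
By (19) and Lemma A.3(iii), $\tilde f(0,\tilde\gamma(0))=c_*f(x)+O(r^s)$. Since $\delta^{s_0}\le Cr^s$, Hölder continuity gives
$$\tilde f(\tilde x)=c_*f(x)+O(r^s)\quad\text{whenever }x\in M,\ \tilde x\in\tilde M,\ |x-\tilde x|\le2\delta. \tag{27}$$

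It remains to identify $c_*$. Take a fixed finite smooth partition of unity $(\chi_i)$ on $B(0,L)$ with supports of small diameter. Each support which meets $M\cup\tilde M$ lies in a common chart as in Lemma A.3(ii). In that chart, $D_{\tilde\gamma}=D_\gamma+O(r^s)$. With (27), this gives $\tilde P\chi_i=c_*P\chi_i+O(r^s)$. Summing over $i$ shows that $c_*=1+O(r^s)$. Now (27) is the asserted bound for $\hat f$. □

**Proof of Theorem 3.** We use the following form of Fano's inequality [17, Theorem 2.5]. Suppose that parameters indexed by $0,\dots,H$, $H\ge2$, are pairwise at distance at least $\rho$. Suppose also that the Kullback–Leibler divergence of each sample law from the $0$th is at most $(\log H)/10$. Then the minimax risk is at least $c\rho$.

Fix a smooth compact $d$-dimensional submanifold $M_*$ without boundary which contains the flat disc $\{(y,0):|y|\le2\}$. Let $P_*$ be the uniform law on $M_*$, with constant density $f_*$.

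*The density.* Let $h\approx h_n$ be a scale, and take $u_1,\dots,u_H$ on $M_*$ as in the proof of Theorem 1(ii). Consider $f_*$ and the densities $f_*+\lambda h^su_i$. For small $\lambda$ and $L\ge L_0$, they define members of $\mathcal P$. Their mutual distances are at least $\lambda h^s$. By (13), the divergences are at most $Cn\lambda^2h^{2s+d}I(h)\le C\lambda^2\log n$. Since $\log H\approx\log n$, the claim follows.

*The manifold.* Define the Prouhet–Thue–Morse signs $\sigma_i$ by
$$\sum_{0\le i<2^{j_0}}\sigma_iz^i=\prod_{0\le l<j_0}\big(1-z^{2^l}\big).$$
Put $\phi(y)=\sum_i\sigma_i\phi_0(y-iy_0)$. The smooth bump $\phi_0\ne0$ and the vector $y_0\in\mathbb R^d$ are chosen so that the summands have disjoint supports in $\{|y|\le1/2\}$. We also take $\|\phi\|_{C^k}\le1/2$ small.

Let $\ell$ be the largest scale with $\delta:=\ell^k\le\lambda\delta_n$. Choose $H\approx\ell^{-d}$ points $y_j$ in the unit disc at mutual distances at least $2\ell$. Put $\phi_j=\phi((\cdot-y_j)/\ell)$, and fix a unit vector $a\in\mathbb R^q$.

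Let $P_0$ be the image of $P_*$ under the map which sends $(y,0)$ to $(y,\delta\sum_j\phi_j(y)a)$ on the disc and fixes the rest of $M_*$. Define $P_j$ in the same way, with the sign of $\phi_j$ reversed. These maps are uniformly close to the identity in $C^k$, and their Jacobians are bounded in $C^{k-1}$. So all $P_j$ belong to $\mathcal P$ for $L\ge L_0$. The graphs have slope at most one, so the supports are pairwise at Hausdorff distance at least $c\delta$.

The measure $\nu=P_j-P_0$ acts by
$$\nu\varphi=f_*\int\big[\varphi(y,-\delta\phi_j(y)a)-\varphi(y,\delta\phi_j(y)a)\big]\,dy.$$
This gives (12), with $\Sigma$ the union of the two graphs over the support of $\phi_j$. The bracket is odd in $\phi_j$. So $\nu$ is a sum, with signs $\sigma_i$, of translates of the corresponding measure for a single bump. By the product formula, $\nu$ is a $j_0$-fold difference of that measure, with steps $O(\ell)$. This gives (11).

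Let $g_j$ be the density of $P_j*\psi$, and write $\Delta=\Delta_\Sigma$. We have $g_j\le g_0+|\nu|*\psi$, and $\Sigma$ lies within $\delta$ of the support of $P_0$. By Lemma A.1(i) and (iii),
$$g_j/g_0\le C(1+\delta/\Delta)^q,\qquad\text{hence}\qquad 1+\log_+(g_j/g_0)\le C\omega(\Delta).$$
Use the elementary inequality $t\log t-t+1\le C(1+\log_+t)(t-1)^2/(t+1)$. Then Lemma A.4 and (14) give
$$n\int g_j\log\frac{g_j}{g_0}\le Cn\int\frac{(\nu*\psi)^2}{g_j+g_0}\,\omega(\Delta)\le Cn\Lambda(\delta)\le C\lambda^{d/k}\log n.$$
For small $\lambda$ this is at most $(\log H)/10$, and Fano's inequality completes the proof. □

**Verification of Example 1.** The bounds in Assumption A follow by differentiating (3).

Let $Y$ be a Gamma variable with shape $\beta/\alpha$. Let $S$ be independent of $Y$, with $Ee^{-\lambda S}=e^{-\lambda^{\alpha/2}}$, so that $S=1$ if $\alpha=2$. Put $V=(\sigma Y)^{2/\alpha}S$. Then $\Phi_\psi(t)=Ee^{-V|t|^2}$, and
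$$\psi(w)=E\,k_V(w),\qquad k_V(w)=(4\pi V)^{-p/2}e^{-|w|^2/(4V)}.$$
So $\psi$ is positive, radially decreasing, and smooth off the origin. By Karamata's Tauberian theorem, $\Pr(V\le t)\sim ct^{\beta/2}$ as $t\to0$. Restricting the expectation to $|w|^2/2\le V\le|w|^2$ gives $\psi(w)\ge c|w|^{\beta-p}$ near the origin.

Now let $|w|\ge1$. Restricting to $1\le S\le2$ and $|w|\le(\sigma Y)^{2/\alpha}\le2|w|$ gives $\psi(w)\ge ce^{-C|w|}$. Further,
$$|\nabla^jk_V(w)|\le C_j\big(|w|/V+V^{-1/2}\big)^jk_V(w).$$
On $\{V\ge\lambda|w|\}$ this is at most $C_{j,\lambda}k_V(w)$. On the complement it is at most $C_je^{-|w|/(8\lambda)}$, which is $O(\psi(w))$ for small fixed $\lambda$. This proves Assumption D. □

## References

[1] E. Aamari, C. Levrard, Nonasymptotic rates for manifold, tangent space and curvature estimation, Ann. Statist. 47 (2019) 177–204.

[2] C. Berenfeld, M. Hoffmann, Density estimation on an unknown submanifold, Electron. J. Statist. 15 (2021) 2179–2223.

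[3] P.J. Bickel, M. Rosenblatt, On some global measures of the deviations of density function estimates, Ann. Statist. 1 (1973) 1071–1095.

[4] C. Butucea, Goodness-of-fit testing and quadratic functional estimation from indirect observations, Ann. Statist. 35 (2007) 1907–1930.

[5] C. Caillerie, F. Chazal, J. Dedecker, B. Michel, Deconvolution for the Wasserstein metric and geometric inference, Electron. J. Statist. 5 (2011) 1394–1423.

[6] J. Capitao-Miniconi, É. Gassiat, L. Lehéricy, Support and distribution inference from noisy data, arXiv:2304.09452, 2023.

[7] A. Delaigle, A. Meister, Density estimation with heteroscedastic error, Bernoulli 14 (2008) 562–579.

[8] J. Fan, On the optimal rates of convergence for nonparametric deconvolution problems, Ann. Statist. 19 (1991) 1257–1272.

[9] É. Gassiat, S. Le Corff, L. Lehéricy, Deconvolution with unknown noise distribution is possible for multivariate signals, Ann. Statist. 50 (2022) 303–323.

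[10] C.R. Genovese, M. Perone-Pacifico, I. Verdinelli, L. Wasserman, Minimax manifold estimation, J. Mach. Learn. Res. 13 (2012) 1263–1291.

[11] C.R. Genovese, M. Perone-Pacifico, I. Verdinelli, L. Wasserman, Manifold estimation and singular deconvolution under Hausdorff loss, Ann. Statist. 40 (2012) 941–963.

[12] C.R. Genovese, M. Perone-Pacifico, I. Verdinelli, L. Wasserman, Nonparametric ridge estimation, Ann. Statist. 42 (2014) 1511–1545.

[13] H. Holzmann, N. Bissantz, A. Munk, Density testing in a contaminated sample, J. Multivariate Anal. 98 (2007) 57–75.

[14] Yu.I. Ingster, I.A. Suslina, Nonparametric Goodness-of-Fit Testing Under Gaussian Models, Springer, New York, 2003.

[15] V.I. Koltchinskii, Empirical geometry of multivariate data: a deconvolution approach, Ann. Statist. 28 (2000) 591–629.

[16] M.H. Neumann, Optimal change-point estimation in inverse problems, Scand. J. Statist. 24 (1997) 503–521.

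[17] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.

[18] Y.G. Yatracos, Rates of convergence of minimum distance estimators and Kolmogorov's entropy, Ann. Statist. 13 (1985) 768–774.
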